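# ADAPTIVE CONTROL WITH UNBOUNDED COSTS AND FINITELY MANY ACTIONS: RATES OF ASYMPTOTIC DISCOUNT OPTIMALITY

Claude

*Autonomous unpublished manuscript*

Gordienko and Minjárez-Sosa constructed asymptotically discount optimal policies for systems whose observed i.i.d. disturbances have an unknown density on $\Re^k$. We ask how fast the expected discrepancy at time $t$ can vanish when the action set is finite. Under their drift inequality with exponent $1<p\le 2$, a single policy achieves the order $t^{-(p-1)/(4p)}$ for every density that lies below a known integrable majorant and is bounded away from zero on some unknown cube. No smoothness is used, and the exponent does not depend on $k$. Two-action examples with unbounded costs and continuous densities show that this exponent is exact. Without the positivity condition, convergence can be arbitrarily slow. If positivity is replaced by the smoothness hypotheses of those authors, then for $k\ge2$ there is a two-action model with bounded costs in which no policy has a uniform rate better than $t^{-2/(k+2)}$.

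## 1. INTRODUCTION

We consider controlled systems

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots \tag{1.1}$$

on a Borel state space. The vectors $\xi_t\in\Re^k$ are observed and i.i.d., with an unknown density $\rho$. The function $F$ and the one-stage cost are known, but merely measurable. Following Schäl [15], a policy is judged by the expected *discrepancy* $E\,\Phi(x_t,a_t)$, the excess discounted cost caused by its action at time $t$.

For bounded costs, the discrepancy is driven to zero by the Principle of Estimation and Control (PEC) and by Nonstationary Value Iteration (NVI); see [8, 9, 12]. Gordienko and Minjárez-Sosa [7] extended both policies to unbounded costs. They assume a drift inequality for the $p$th power of a weight function, $L_q$-smoothness of $\rho$, a majorant of $\rho$, and an integrability condition on an envelope of the dynamics. Their policies use a projected density estimator, and they remark that its accuracy yields a rate of convergence. A rate obtained in this way depends on smoothness and deteriorates as $k$ grows.

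With finitely many actions one might expect the rate $t^{-1/2}$, since only finitely many expectations have to be compared at each step. The obstacle is that $x_t$ is produced by the very observations from which the controller learns, and it may retain all of them. The expectations to be estimated therefore depend on the sample.

Let $1<p\le2$ be the exponent in the drift inequality and put $\gamma=(p-1)/(4p)$. For finite action sets we prove the following.

* One policy achieves $O(t^{-\gamma})$ for every density that satisfies the drift inequality, has a known integrable majorant, and is bounded away from zero on some cube (Theorem 5.1). The last condition holds for every continuous density. Smoothness, the envelope condition and the projection are not needed.
* Under these hypotheses $\gamma$ cannot be increased, even with two actions and continuous densities on the line (Theorem 6.1).
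* Positivity cannot be omitted: bounded densities admit no rate at all. Smoothness is no substitute for it. Under all the hypotheses of [7], with two actions, bounded costs and $k\ge2$, the worst-case discrepancy can be at least of order $t^{-2/(k+2)}$ (Theorem 6.2).

The extremal models of Theorem 6.1 have unbounded costs and are not required to satisfy the envelope condition. For bounded costs we show only that the best exponent in Theorem 5.1 lies between $1/8$ and $1/6$.

Other work on this problem uses additional structure or another criterion. The empirical distribution is used in [10] under continuity hypotheses. Guarantees independent of the size of the disturbance space are known when fresh samples can be drawn at the current state [11] or the controlled state space is finite [14]. Fast rates under regularity and margin conditions are given in [18], and cumulative regret for finitely many disturbance values is studied in [17]. A bound on cumulative regret does not control the discrepancy at a prescribed time.

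The closest methods come from statistics. Adding artificial observations without noticeably changing the law of a sample is the *sample amplification* of Axelrod, Garg, Sharan and Valiant [1]. Hiding observations in a common minorant recalls the privacy blanket of [2]. Elder [5] used codes to produce posteriors that are uncertain in one data-dependent direction. Feldman, Kale, Majid and Talwar [6] recently applied amplification to the static problem of estimating the probability of a data-dependent event. For an alphabet of size $d$ and large sample size $n$, they also derive a mean-square lower bound of order $\sqrt d/n$ from a code that leaves the posterior split.

Thus neither amplification nor split posteriors originate here. To our knowledge, the new points are the dimension-free bound under local positivity, its transfer to infinite-horizon control with unbounded costs, and the layered construction that matches it.

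Sections 2 and 3 give the model and some elementary estimates. Section 4 shows that Bayesian predictive densities change slowly at every fixed time. Section 5 constructs the policy, and Section 6 contains the lower bounds. A selection lemma is proved in the Appendix.

## 2. MARKOV CONTROL PROCESSES

The state space $X$ is a Borel space and the action set $A$ is **finite**. The admissible sets $A(x)\subset A$ are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The maps $F:\mathbb K\times\Re^k\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel. The discount factor is $\alpha\in(0,1)$. We fix an order on $A$ to break ties.

A policy $\pi=\{\pi_t\}$ selects $a_t\in A(x_t)$ as a Borel function of the history, which includes

$$Y_t:=(\xi_0,\dots,\xi_{t-1}).$$

Under a given policy, $x_t$ and $a_t$ are Borel functions of $(x_0,Y_t)$. We write $E_x^{\pi,\mu}$ for the expectation when $x_0=x$ and the disturbances have density $\mu$. Define

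$$V_\mu(x):=\inf_\pi E_x^{\pi,\mu}\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad Q_\mu(x,a):=c(x,a)+\alpha\int V_\mu[F(x,a,s)]\,\mu(s)\,ds .$$

Since $A$ is finite and $c\ge0$, value iteration started from zero increases to $V_\mu$, and $V_\mu(x)=\min_{A(x)}Q_\mu(x,a)$; see [16]. Hence $V_\mu$ and $Q_\mu$ are Borel. When $\mu$ ranges over mixtures of finitely many densities, they are jointly Borel in their arguments and the mixture weights.

The discrepancy function is

$$\Phi_\mu(x,a):=Q_\mu(x,a)-V_\mu(x).$$

A policy is asymptotically discount optimal for $\rho$ if $E_x^{\pi,\rho}\Phi_\rho(x_t,a_t)\to0$ for every $x$.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

**Assumption 3.1.** A Borel function $W:X\to[1,\infty)$ satisfies $c(x,a)\le W(x)$ on $\mathbb K$. Constants $1<p\le2$, $0\le\beta_0<1$ and $0\le b_0<\infty$ are given. The unknown density belongs to the convex set $\mathcal M$ of all densities $\mu$ such that

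$$\int W^p[F(x,a,s)]\,\mu(s)\,ds\le\beta_0W^p(x)+b_0,\qquad (x,a)\in\mathbb K. \tag{3.1}$$

This is inequality (3.2) of [7]. If it holds for some $p>2$, then by Jensen's inequality it holds for $p=2$ with other constants. Throughout, we put

$$\eta:=1-\frac1p,\qquad \gamma:=\frac\eta4,\qquad B:=\Big(1+\frac{b_0}{1-\beta_0}\Big)^{1/p},\qquad B_1:=\frac B{1-\alpha}.$$

Fix a strictly positive reference density $r$ on $\Re^k$. Let $u_1,u_2,\dots$ enumerate the uniform densities on cubes with rational vertices.

**Definition 3.2.** The *index* $N(\mu)$ of a density $\mu$ is the least positive integer $N$ such that

$$\int\frac{\mu^2}{r}\le N\qquad\text{and}\qquad\int_{\{u_j>0\}}\frac{u_j^2}{\mu}\le N\quad\text{for some } j\le N. \tag{3.2}$$

The first such $j$ is denoted by $J(\mu)$. If there is no such $N$, we put $N(\mu)=\infty$.

**Remark 3.3.** If $\mu\le\bar\rho$ for a known integrable $\bar\rho$, the first integral in (3.2) is finite for $r$ proportional to $\bar\rho+e^{-|s|^2}$. In [7] one has instead $\mu\le\bar\rho$, $\mu\in L_q$ and $\int\bar\rho^{\,2-q}<\infty$, with $1<q<2$. Then $r$ proportional to $\bar\rho^{\,2-q}+e^{-|s|^2}$ works, because $\mu^2\le\mu^q\bar\rho^{\,2-q}$. The second integral is finite for some $j$ whenever $\mu$ is bounded away from zero on a cube.

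For densities $\mu,\nu$ let $d(\mu,\nu):=\int(\sqrt\mu-\sqrt\nu)^2$. Recall that $d(\mu,\nu)$ is at most $\|\mu-\nu\|_1$ and at most the Kullback–Leibler divergence $\mathrm{KL}(\mu\|\nu)$.

**Lemma 3.4.** Let $\mu,\nu\in\mathcal M$.

a) For all $\pi,x,t$ we have $E_x^{\pi,\mu}W^p(x_t)\le B^pW^p(x)$. Moreover, $0\le V_\mu(x)\le Q_\mu(x,a)\le B_1W(x)$.

b) For $(x,a)\in\mathbb K$,
$$\int W[F(x,a,s)]\,|\mu(s)-\nu(s)|\,ds\le2B\,W(x)\,d(\mu,\nu)^\eta .$$

c) Put $e(x,a):=\int V_\nu[F(x,a,s)]\,(\mu(s)-\nu(s))\,ds$. Let $f(x)$ be the first maximizer of $|Q_\mu-Q_\nu|(x,\cdot)$ on $A(x)$, regarded as a stationary policy. Then
$$\max_{A(x)}|Q_\mu-Q_\nu|(x,a)\le\sum_{i\ge0}\alpha^{i+1}E_x^{f,\mu}|e(x_i,a_i)| .$$

d) For each $(x,a)$, the map $\mu\mapsto Q_\mu(x,a)$ is $L_1$-continuous on $\mathcal M$.

*Proof.* a) Iterating (3.1) gives $E_x^{\pi,\mu}W^p(x_t)\le W^p(x)+b_0/(1-\beta_0)$. Thus every policy, whatever its first action, costs at most $B_1W(x)$.

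b) Apply Hölder's inequality with respect to the measure $(\mu+\nu)\,ds$. Since $1/\eta\ge2$, the left side is at most

$$\big(2B^pW^p(x)\big)^{1/p}\Big(\int\frac{(\mu-\nu)^2}{\mu+\nu}\Big)^\eta .$$

The last integral is at most $2d(\mu,\nu)$.

c) We have $Q_\mu-Q_\nu=\alpha e+\alpha\int(V_\mu-V_\nu)[F]\,\mu$ and $|V_\mu-V_\nu|\le\max_a|Q_\mu-Q_\nu|$. Iterate these relations along $f$. By a), the remainder after $n$ steps is at most $\alpha^nB_1BW(x)$.

d) This follows by combining a), b) and c). □

## 4. PREDICTIVE DENSITIES

In this section $\rho$ is random. It is drawn from an arbitrary prior on finitely many densities of finite index. Given $\rho$, the vectors $\xi',\xi_0,\xi_1,\dots$ are i.i.d. with density $\rho$. Put $\bar N:=EN(\rho)$ and $J:=J(\rho)$.

Let $G$ be a function of $\rho,\xi_0,\xi_1,\dots$ and, possibly, of independent auxiliary randomness. The conditional density of $\xi'$ given $G$ is $\hat\rho[G]:=E[\rho\mid G]$. Define

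$$Z_G:=\log\frac{r(\xi')}{\hat\rho[G](\xi')},\qquad\Lambda(G):=EZ_G .$$

We have $Ee^{Z_G}\le1$ and, by Jensen's inequality, $Ee^{-Z_G}=E\int\hat\rho[G]^2/r\le\bar N$. Since $z^2\le e^z+e^{-z}-2$,

$$EZ_G^2\le\bar N. \tag{4.1}$$

For any density $\mu_G$ depending measurably on $G$,

$$E\log\frac{r(\xi')}{\mu_G(\xi')}=\Lambda(G)+E\,\mathrm{KL}(\hat\rho[G]\,\|\,\mu_G). \tag{4.2}$$

In particular, if $G'$ is a function of $G$, then

$$\Lambda(G')-\Lambda(G)\ge E\,d(\hat\rho[G],\hat\rho[G'])\ge0. \tag{4.3}$$

The first lemma is the familiar chain-rule argument behind pinning lemmas; compare [13]. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 4.1.** If $S$ is a finite-valued function of $(\rho,Y_m)$, then
$$\sum_{v\ge m}\big[\Lambda(Y_v)-\Lambda(Y_v,S)\big]\le\mathrm{Ent}(S).$$

*Proof.* By (4.2), the $v$th term is the conditional mutual information $I(S;\xi'\mid Y_v)$. For $v\ge m$ the triples $(S,Y_v,\xi')$ and $(S,Y_v,\xi_v)$ have the same law. The term therefore equals $\mathrm{Ent}(S\mid Y_v)-\mathrm{Ent}(S\mid Y_{v+1})$, and the sum telescopes. □

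The next lemma says that knowing $J$ is almost as useful as having $m$ further observations.

**Lemma 4.2.** Let $v\ge0$, $m\ge1$ and $w=v+m$. If $N(\rho)m^2\le4w$ almost surely, then
$$\Lambda(Y_v,J)\le\Lambda(Y_w)+4\bar Nm/\sqrt w .$$

*Proof.* Choose a uniformly random set $\Sigma$ of $m$ among $w$ positions. Fill these positions with independent draws from $u_J$, and the others with the entries of $Y_v$. Call the result $\tilde Y$.

By (3.2), $\rho>0$ almost everywhere on the cube of $u_J$. Hence the law of $(\rho,\tilde Y,\xi')$ has, with respect to the law of $(\rho,Y_w,\xi')$, the density

$$\mathcal L=\binom wm^{-1}\sum_{|\Sigma|=m}\ \prod_{i\in\Sigma}\frac{u_J(\xi_i)}{\rho(\xi_i)} .$$

Let $\chi:=\int u_J^2/\rho\in[1,N(\rho)]$, and let $\Sigma'$ be an independent copy of $\Sigma$. A given set of $i$ positions lies in $\Sigma'$ with probability at most $(m/w)^i$. Therefore

$$E[\mathcal L^2\mid\rho]=E\big[\chi^{|\Sigma\cap\Sigma'|}\mid\rho\big]\le\sum_{i=0}^m\binom mi\Big(\frac{(\chi-1)m}w\Big)^i\le e^{N(\rho)m^2/w}.$$

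As $e^z-1\le16z$ on $[0,4]$, we get $E(\mathcal L-1)^2\le16\bar Nm^2/w$.

Now evaluate the predictor $\hat\rho[Y_w]$ at $\tilde Y$ in place of $Y_w$. The resulting density depends only on $(Y_v,J)$ and independent randomness. So (4.2) gives

$$\Lambda(Y_v,J)\le E[\mathcal L Z_{Y_w}]=\Lambda(Y_w)+E[(\mathcal L-1)Z_{Y_w}].$$

The Cauchy–Schwarz inequality and (4.1) finish the proof. □

**Proposition 4.3.** Let $t\ge1$ and suppose that $N(\rho)\le\sqrt t$ almost surely. For every $i\ge0$ and every finite-valued function $S$ of $(\rho,Y_{t+i})$,

$$E\,d\big(\hat\rho[Y_{t+i},S],\hat\rho[Y_t]\big)\le2\,\big[\,9(i+1)\bar N+\mathrm{Ent}(S)\,\big]\,t^{-1/4}.$$

*Proof.* Put $n=\lfloor t^{1/4}\rfloor$. Comparing the law of $J$ with the weights $2^{-j}$ gives $\mathrm{Ent}(J)\le EJ\le\bar N$.

Let $w\ge t$. By Lemma 4.1, some integer $v\in(w-n,w]$ satisfies $\Lambda(Y_v)\le\Lambda(Y_v,J)+\bar N/n$. Lemma 4.2 applies to this $v$ and to $m=w+n-v\le2n$, because $N(\rho)m^2\le4t$. Since $\sqrt{w+n}\ge n^2$, we obtain

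$$\Lambda(Y_w)\le\Lambda(Y_v)\le\Lambda(Y_{w+n})+9\bar N/n,\qquad w\ge t. \tag{4.4}$$

Next, Lemma 4.1 applied to $S$ gives an integer $v\in[t+i,t+i+n)$ such that

$$\Lambda(Y_{t+i},S)\ge\Lambda(Y_v,S)\ge\Lambda(Y_v)-\frac{\mathrm{Ent}(S)}n\ge\Lambda(Y_{t+(i+1)n})-\frac{\mathrm{Ent}(S)}n .$$

Using (4.4) $i+1$ times, we find

$$\Lambda(Y_t)-\Lambda(Y_{t+i},S)\le\frac{9(i+1)\bar N+\mathrm{Ent}(S)}{n}.$$

The claim follows from (4.3) and $n\ge t^{1/4}/2$. □

The proposition does not say that $\hat\rho[Y_t]$ is close to $\rho$. It says that a few more observations and a few bits of information about $\rho$ would hardly change it.

## 5. ADAPTIVE POLICIES

**Theorem 5.1.** Let $A$ be finite and let Assumption 3.1 hold. There is a policy $\pi^*$ such that

$$E_x^{\pi^*,\rho}\,\Phi_\rho(x_t,a_t)\le C\,N(\rho)\,W(x)\,t^{-\gamma},\qquad\gamma=\frac{p-1}{4p}, \tag{5.1}$$

for all $x\in X$, all $t\ge1$ and all $\rho\in\mathcal M$ of finite index. The constant $C$ depends only on $\alpha,p,\beta_0,b_0$ and $|A|$.

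**Remark 5.2.** The policy uses the model and the reference density $r$. It does not use $N(\rho)$ or the location of a cube on which $\rho$ is positive.

We first prove a Bayesian version of the bound.

**Lemma 5.3.** Let $t\ge1$, and draw $\rho$ from a finitely supported prior on
$$\mathcal M_t:=\{\mu\in\mathcal M:N(\mu)\le\sqrt t\}.$$
Let $x_t$ be generated from $x_0=x$ by any policy, and put $\nu:=\hat\rho[Y_t]$. Then

$$E\max_{A(x_t)}|Q_\rho-Q_\nu|(x_t,a)\le C_1\bar N\,W(x)\,t^{-\gamma},$$

where $C_1>0$ depends only on $\alpha,p,\beta_0,b_0$ and $|A|$.

*Proof.* Take $e$ and $f$ from Lemma 3.4 c) for the pair $(\rho,\nu)$. Define an auxiliary trajectory by

$$z_0=x_t,\qquad a_i'=f(z_i),\qquad z_{i+1}=F(z_i,a_i',\xi_{t+i}).$$

By that lemma, the quantity to be estimated is at most $\sum_i\alpha^{i+1}E|e(z_i,a_i')|$.

Let $\varsigma_i\in\{-1,1\}$ be the sign of $e(z_i,a_i')$, taken to be $1$ at zero, and put $S_i=(a_0',\dots,a_i',\varsigma_i)$. Then $S_i$ is a function of $(\rho,Y_{t+i})$, and

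$$\mathrm{Ent}(S_i)\le(i+1)\log(2|A|).$$

Moreover, $\nu$, $z_i$, $a_i'$ and $\varsigma_i$ are functions of $(Y_{t+i},S_i)$. Put $\nu_i=\hat\rho[Y_{t+i},S_i]$. Conditioning on $(Y_{t+i},S_i)$ gives

$$E|e(z_i,a_i')|=E\Big[\varsigma_i\int V_\nu[F(z_i,a_i',s)]\,(\nu_i(s)-\nu(s))\,ds\Big].$$

Both $\nu$ and $\nu_i$ belong to the convex set $\mathcal M$. By Lemma 3.4 a), b) and Hölder's inequality, the right side is at most

$$2BB_1\,\big(EW^p(z_i)\big)^{1/p}\,\big(E\,d(\nu_i,\nu)\big)^\eta .$$

For each value of $\rho$, the point $z_i$ is the state at time $t+i$ under some policy. Hence $EW^p(z_i)\le B^pW^p(x)$. Proposition 4.3 now yields

$$E|e(z_i,a_i')|\le2B^2B_1W(x)\,\big[2(i+1)\big(9+\log(2|A|)\big)\bar N\big]^\eta\,t^{-\gamma}.$$

Multiply by $\alpha^{i+1}$, sum over $i$, and use $\bar N^\eta\le\bar N$. □

*Proof of Theorem 5.1.* Choose $\pi_0^*$ arbitrarily and suppose that $\pi_0^*,\dots,\pi_{t-1}^*$ have been defined. They determine $x_t$ as a Borel function of $x_0=x$ and $Y_t=y$. If $\mathcal M_t$ is empty, choose $\pi_t^*$ arbitrarily.

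Otherwise, let $\Psi$ be the set of functions in $L_2(r^{\otimes t};\Re^A)$ with values in $[0,B_1]^A$. For $\psi\in\Psi$ and $\mu\in\mathcal M_t$ put

$$R(x,\mu,\psi):=\int\max_{A(x_t)}\big|W(x_t)\psi(y,a)-Q_\mu(x_t,a)\big|\,\mu^{\otimes t}(y)\,dy .$$

This function is Borel in $x$ and convex in $\psi$. It is continuous in $\psi$ by dominated convergence. It is $L_1$-lower semicontinuous in $\mu$ by Lemma 3.4 d) and Fatou's lemma.

Choose a sequence $\mu_1,\mu_2,\dots$ in $\mathcal M_t$ that contains an $L_1$-dense subset of each level set $\{\mu\in\mathcal M_t:N(\mu)=N\}$. Define

$$G_i(x,\psi):=R(x,\mu_i,\psi)-2C_1N(\mu_i)W(x)t^{-\gamma}.$$

For fixed $x$, every finite convex combination of the $G_i$ is negative somewhere on $\Psi$. Indeed, regard its weights as a prior, take $\psi(y,a)=Q_\nu(x_t,a)/W(x_t)$ for admissible $a$ and zero otherwise, and apply Lemma 5.3.

Lemma A in the Appendix therefore gives a Borel map $x\mapsto\psi_x$ with $G_i(x,\psi_x)\le0$ for all $i$ and $x$. By lower semicontinuity,

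$$R(x,\mu,\psi_x)\le2C_1N(\mu)W(x)t^{-\gamma},\qquad\mu\in\mathcal M_t. \tag{5.2}$$

The map has a jointly Borel version $\psi_x(y,a)$. To obtain one, approximate it within $2^{-n}$ in $L_2$ by countably valued Borel maps and take the pointwise upper limit.

Let $\pi_t^*$ select the first minimizer of $\psi_{x_0}(Y_t,\cdot)$ on $A(x_t)$. Its discrepancy is at most twice the maximum appearing in $R$. Thus (5.2) proves (5.1) for $\rho\in\mathcal M_t$. If $N(\rho)>\sqrt t$, then $N(\rho)t^{-\gamma}\ge1$, and (5.1) follows from the bound $E\Phi_\rho(x_t,a_t)\le BB_1W(x)$. □

## 6. EXAMPLES AND LOWER BOUNDS

All models in this section have $A(x)=A=\{0,1\}$ and a distinguished initial state $x_0$. We abbreviate

$$\Delta_t(\pi,\rho):=E_{x_0}^{\pi,\rho}\Phi_\rho(x_t,a_t),$$

and $c_0$ denotes a positive absolute constant. The proofs apply equally to randomized policies.

Let $\mathcal C$ be the class of continuous densities on $\Re$ that vanish outside $[0,2]$, are at most $4$, and are at least $1/2$ on $[5/4,7/4]$. If $r$ is the standard normal density, the index is bounded on $\mathcal C$.

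**Theorem 6.1.** Let $1<p\le2$. In each of the following statements, the model satisfies Assumption 3.1 with $\beta_0=0$, $b_0=5$ and $\mathcal C\subset\mathcal M$.

a) There is a model such that, for every policy $\pi$ and every $t\ge1$,
$$\sup_{\rho\in\mathcal C}\Delta_t(\pi,\rho)\ge c_0\,\alpha\,t^{-\gamma}.$$

b) For every positive sequence $\varepsilon_t\to0$ there is a model such that each policy $\pi$ has some $\rho\in\mathcal C$ with
$$\limsup_{t\to\infty}\frac{\Delta_t(\pi,\rho)}{\varepsilon_t\,t^{-\gamma}}=\infty .$$

Together with Theorem 5.1, part a) shows that the minimax discrepancy over $\mathcal C$ in that model is exactly of order $t^{-\gamma}$.

For $1<q<2$, let $D_0$ be the class of densities $\mu\le2\cdot1_{[0,1]^k}$ such that

$$\|\mu(\cdot+z)-\mu\|_q\le8\sqrt k\,|z|^{1/q},\qquad z\in\Re^k.$$

For $W\equiv1$ and $b_0=1$, this is the class $D_0$ of [7] with $\bar\rho=2\cdot1_{[0,1]^k}$ and $L=8\sqrt k$. The envelope $\varphi$ of [7] is then identically $1$. Hence every two-action model with $0\le c\le1$ satisfies all the model assumptions of that paper.

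**Theorem 6.2.** The following hold with costs $0\le c\le1$.

a) For every positive sequence $\varepsilon_t\to0$ there is a model such that each policy $\pi$ has a density $\rho\le2\cdot1_{[0,1]}$ with $\limsup_t\Delta_t(\pi,\rho)/\varepsilon_t=\infty$.

b) For every $k\ge2$ there is a model such that, for every $q\in(1,2)$, every policy $\pi$ and every $t\ge1$,
$$\sup_{\rho\in D_0}\Delta_t(\pi,\rho)\ge c_0\,\alpha\,t^{-2/(k+2)}.$$

**Proposition 6.3.** There is a model with $0\le c\le1$ such that $\sup_\rho\Delta_t(\pi,\rho)\ge c_0\,\alpha\,t^{-1/6}$ for all $\pi$ and $t\ge1$. The supremum is over densities on $[0,1]$ with $\int\rho^2\le2$ and $\int_0^1\rho^{-1}\le2$.

### The common model

Let $\mathcal Y$ be the Borel space of finite sequences in $\Re^k$. Put $X=\mathcal Y\times[0,\infty)$ and $x_0=(\emptyset,0)$. Given Borel functions $g_0,g_1\ge0$, define

$$F((y,z),a,s)=\big((y,s),\,g_a(y,s)\big),\qquad c((y,z),a)=z,\qquad W(y,z)=\max\{1,z\}.$$

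When $g_0,g_1\le1$ we restrict $z$ to $[0,1]$, so that $W\equiv1$. Wherever $g_0$ and $g_1$ are not specified below, both are zero.

The first coordinate of $x_t$ is $Y_t$. Inequality (3.1) holds with $\beta_0=0$ whenever $1+\int g_a^p(y,s)\rho(s)\,ds\le b_0$ for all $y$ and $a$. An action affects only the next cost, so

$$\Phi_\rho((y,z),a)=\alpha\Big[\int g_a(y,s)\rho(s)\,ds-\min_{a'}\int g_{a'}(y,s)\rho(s)\,ds\Big]. \tag{6.1}$$

Both theorems use families of densities of the form

$$\rho_\theta(s)=\rho_*(s)\prod_j1\{s\notin H_{j,\theta_j}\}. \tag{6.2}$$

Here $\rho_*$ is a fixed function, $j$ runs over finitely or countably many *levels*, and the Borel sets $H_{j,1},\dots,H_{j,M_j}$ are the possible *holes* at level $j$. Under the prior, the $\theta_j$ are independent and uniform on $\{1,\dots,M_j\}$.

Call $l$ a *survivor* at level $j$ if $H_{j,l}$ contains no entry of $Y_t$. The true value $\theta_j$ survives almost surely. Any other survivor is called false.

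**Lemma 6.4.** Let a level $j$ be selected as a function of $Y_t=y$. Whenever it has exactly two survivors $l_0<l_1$, put $g_a(y,\cdot)=\kappa1_{H_{j,l_a}}$, where $\kappa>0$. Then, for any policy and almost every such $y$, the event $l_{a_t}\ne\theta_j$ has conditional probability $1/2$. The discrepancy equals $\alpha\kappa\int_{H_{j,l_{a_t}}}\rho_\theta$ on this event, and zero otherwise.

*Proof.* By (6.2), the likelihood of $\theta$ is a factor not depending on $\theta$, times the indicator that every $\theta_j$ survives. So the posterior makes each $\theta_j$ uniform on its survivors. The true hole has probability zero under $\rho_\theta$, and (6.1) gives the discrepancy. □

We shall also use the elementary bound

$$P\{\mathrm{Bin}(n,\zeta)=1\}=n\zeta(1-\zeta)^{n-1}\ge n\zeta/e\qquad(n\ge1,\ n\zeta\le1). \tag{6.3}$$

### Proof of Theorem 6.1

We first build a block adapted to a time $t$, an interval $I\subset[0,1]$ and a mass $w\in(0,1)$. Put

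$$m=\lceil2t^{1/4}\rceil,\qquad n_j=(wt-\sqrt t)^++(j-1)m,\qquad M_j=1+\big\lfloor(1-1/m)^{-n_j}\big\rfloor$$

for $j=1,\dots,m$.

Divide $I$ into $m^{M_1+\dots+M_m}$ equal cells. Label the cells by the words over $\{1,\dots,m\}$ that have one letter for each pair $(j,l)$ with $l\le M_j$. Let $H_{j,l}$ be the union of the cells whose $(j,l)$-letter is $1$.

Let $\omega\le2/|I|$ be the continuous density made of equal tent functions on the cells. Under $\omega$, the sets $H_{j,l}$ are independent and each has probability $1/m$. Consequently

$$\sigma_\theta:=(1-1/m)^{-m}\,\omega\prod_{j=1}^m1_{I\setminus H_{j,\theta_j}}$$

is a continuous density bounded by $8/|I|$. Under $\sigma_\theta$, the false holes remain independent, each of probability $1/m$.

Suppose that $\rho_\theta$ has the form (6.2) and equals $w\sigma_\theta$ on $I$. Let $T$ be the number of entries of $Y_t$ in $I$. If $n_j\le T<n_j+m$, select level $j$ and define $g_0,g_1$ as in Lemma 6.4, with $\kappa=m^{1/p}$. For every density $\rho\le4$ we have $\int g_a^p\rho\le m\cdot4/m=4$. Thus (3.1) holds on $\mathcal C$ with $b_0=5$.

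By Chebyshev's inequality, $|T-wt|<\sqrt t$ with probability at least $3/4$. On this event some level $j$ is selected, because $m^2\ge2\sqrt t$. Given $\theta$ and $T$, the number of false survivors at that level is $\mathrm{Bin}(M_j-1,\zeta)$ with $\zeta=(1-1/m)^T$, and

$$\tfrac18\le\tfrac12(1-1/m)^m\le(M_j-1)\zeta\le1 .$$

By (6.3), there is exactly one false survivor with conditional probability at least $1/(8e)$. The wrong action then has discrepancy $\alpha m^{1/p}w/m=\alpha wm^{-\eta}$. Writing $E_\theta$ for the prior mean, Lemma 6.4 gives

$$0\le\Delta_t(\pi,\rho_\theta)\le\alpha wm^{-\eta},\qquad E_\theta\,\Delta_t(\pi,\rho_\theta)\ge\frac{\alpha wm^{-\eta}}{60}. \tag{6.4}$$

Since $m\le3t^{1/4}$ and $\eta\le1/2$, we have $m^{-\eta}\ge t^{-\gamma}/2$. Let $\tau$ be the tent function on $[1,2]$ with integral $2/3$.

a) On histories of length $t$, use the block built for $t$, $I=[0,1]$ and $w=1/3$. This defines a single model. The densities $\rho_\theta=\tau+\sigma_\theta/3$ belong to $\mathcal C$, so (6.4) proves the claim.

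b) For $i\ge1$ put $I_i=[2^{-i},2^{1-i}]$ and $w_i=4^{-i}$. Choose $t_1<t_2<\cdots$ with $\varepsilon_{t_i}\le w_i/i$. On histories of length $t_i$, use the block built for $(t_i,I_i,w_i)$, and give the blocks independent parameters $\theta^{(i)}$. The density

$$\rho_\theta=\tau+\sum_iw_i\sigma^{(i)}_{\theta^{(i)}}$$

has the form (6.2). Its $i$th summand is at most $8\cdot2^{-i}$, so it is continuous also at $0$ and belongs to $\mathcal C$.

By (6.4), the ratios $\Delta_{t_i}(\pi,\rho_\theta)/(\alpha w_im_i^{-\eta})$ lie in $[0,1]$ and have prior mean at least $1/60$. By the reverse Fatou lemma, their upper limit is positive for some $\theta$. Since $w_i/\varepsilon_{t_i}\to\infty$, the claim follows. □

### Proof of Theorem 6.2

a) For $j\ge1$ put $\delta_j=2^{-j-1}$, and choose $t_1<t_2<\cdots$ with $\varepsilon_{t_j}\le\delta_j/j$. Let $M_j=1+\lfloor(1-\delta_j)^{-t_j}\rfloor$. Take sets $H_{j,l}\subset[0,1]$ of measure $\delta_j$ that are mutually independent under Lebesgue measure. Use (6.2) with

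$$\rho_*=\prod_j(1-\delta_j)^{-1}\,1_{[0,1]}\le2 .$$

At time $t_j$, select level $j$ and take $\kappa=1$. By (6.3), there is exactly one false survivor with probability at least $1/(2e)$. By Lemma 6.4, the ratios $\Delta_{t_j}(\pi,\rho_\theta)/(\alpha\delta_j)$ lie in $[0,1]$ and have prior mean at least $1/(4e)$. The reverse Fatou lemma concludes the argument as before.

b) It suffices to define $g_0,g_1$ on histories of a given length $t$. Put $\ell=\lceil4t^{2/(k+2)}\rceil$ and divide $[0,1]^k$ into $n=\ell^k\ge16t$ equal cubic cells. There is a single level, whose holes $H_1,\dots,H_M$ are unions of $b=\ell^{k-1}$ cells. Let $\rho_\theta$ be uniform on $[0,1]^k\setminus H_\theta$. Then $\rho_\theta\le(1-1/\ell)^{-1}\le2$.

A cube of side $h$ and its translate by $z$ have a symmetric difference of measure at most $2\sqrt k\,h^{k-1}|z|$. Apply this to the unit cube and to the $b$ removed cells. We get

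$$\|\rho_\theta(\cdot+z)-\rho_\theta\|_q\le2\,(4\sqrt k\,|z|)^{1/q},$$

and hence $\rho_\theta\in D_0$.

Let $O$ be the number of cells occupied by $Y_t$. It is distributed as the number of occupied boxes when $t$ balls are thrown into $n-b$ boxes. The Efron–Stein inequality [3] states that $\operatorname{Var}O\le\sum_iE(O-O_i)^2$ whenever $O_i$ does not depend on ball $i$. Take $O_i$ to be one plus the number of boxes occupied by the other balls. This gives

$$\operatorname{Var}O\le\frac{t^2}{n-b}\le\frac{\ell^2}{100}.$$

By Chebyshev's inequality, there is an integer $o\in[0,t]$ with $P\{o\le O\le o+\ell\}\ge1/2$.

A uniformly random set of $b$ cells avoids $i$ given cells with probability $\zeta(i)=\binom{n-i}b/\binom nb$. For $i\le t$,

$$\frac{\zeta(i+1)}{\zeta(i)}=1-\frac b{n-i}\in\Big[1-\frac2\ell,\,1\Big].$$

Put $M=1+\lfloor1/\zeta(o)\rfloor$ and choose the holes independently and uniformly at random. Since $(1-2/\ell)^\ell\ge1/16$, the event $o\le O\le o+\ell$ implies $1/32\le(M-1)\zeta(O)\le1$. By (6.3), there is exactly one false survivor $l$ with probability at least $1/(64e)$.

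Condition on this event and on $l$, $\theta$, $H_\theta$ and $Y_t$. Then $H_l$ is uniform among the sets of $b$ unoccupied cells. It shares on average $b^2/(n-O)\le b/2$ cells with $H_\theta$.

Define $\Gamma=\int_{H_l}\rho_\theta$ when there is exactly one false survivor, and $\Gamma=0$ otherwise. The preceding estimates give $E\Gamma\ge1/(128e\ell)$. Fix a choice of holes for which this inequality remains true.

All holes have the same measure, so $\Gamma$ is symmetric in the two survivors and is therefore a function of $Y_t$. Lemma 6.4 with $\kappa=1$ now gives, for every policy,

$$E_\theta\,\Delta_t(\pi,\rho_\theta)=\frac\alpha2\,E\Gamma\ge\frac{\alpha}{256e\ell}.$$

Since $\ell\le5t^{2/(k+2)}$, the proof is complete. □

### Proof of Proposition 6.3

Fix $t$, and put $\sigma=t^{-1/6}/2$ and $m=\lceil t^{1/3}\rceil$, so that $m\sigma^2\le1/2$. Let $\chi_{j,l}$, for $j\le m$ and $l\le n+1$, be independent symmetric signs on $[0,1]$. The integer $n$ is chosen below. With $\theta$ uniform, put

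$$\rho_\theta=\prod_{j=1}^m(1+\sigma\chi_{j,\theta_j}),\qquad L_{j,l}=\prod_{i<t}\big(1+\sigma\chi_{j,l}(\xi_i)\big).$$

Then $\int\rho_\theta^2=(1+\sigma^2)^m\le2$ and $\int\rho_\theta^{-1}=(1-\sigma^2)^{-m}\le2$. The posterior probability of $\{\theta_j=l\}$ is $L_{j,l}/\sum_{l'}L_{j,l'}$.

Given $\theta$, all the $L_{j,l}$ are independent. Write $L^*$ for one with $l=\theta_j$ and $L^0$ for one with $l\ne\theta_j$. Their laws do not depend on $n$, and $E[L^0\phi(L^0)]=E\phi(L^*)$ for bounded $\phi$. Also, $\operatorname{Var}\log L^*\le4\sigma^2t\le m^2$.

Let $\lambda_0$ be a median of $\log L^*$. It lies within $m$ of the mean, so Chebyshev's inequality gives $P\{\lambda_0\le\log L^*\le\lambda_0+3m\}\ge1/4$. Hence $\log L^*$ falls in some interval $[\lambda-1,\lambda]$, with $\lambda\ge\lambda_0+1$, with probability at least $1/(12m)$. The inequality $P\{L^*\le x\}\le x$ implies $e^{\lambda_0}\ge1/2$, and so $e^\lambda>1$. For $n=\lceil e^\lambda\rceil$ we conclude that

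$$P\{L^*\le n\}\ge\tfrac12,\qquad P\{n/(2e)\le L^*\le n\}\ge\frac1{12m}.$$

At a given level, let $U$ be the sum of the $n$ false likelihoods, and $U'$ the sum of those not exceeding $n$. Then

$$EU=n,\qquad EU'\ge n/2,\qquad \operatorname{Var}U'\le nEU'\le2(EU')^2 .$$

The Paley–Zygmund and Markov inequalities give $P\{n/4\le U\le24n\}\ge\frac1{12}-\frac1{24}$. Therefore, with probability at least $1/(288m)$, the true value at this level has posterior probability in $[1/140,139/140]$.

The levels are independent. So with probability at least $1-e^{-1/288}$, some pair $(j,l)$ has posterior probability in that interval. For the first such pair put

$$g_0=1\{\chi_{j,l}=1\},\qquad g_1\equiv\tfrac12+\tfrac\sigma4 .$$

The mean of $g_0$ is $(1+\sigma)/2$ if $\theta_j=l$, and $1/2$ otherwise. By (6.1), either action has discrepancy $\alpha\sigma/4$ with conditional probability at least $1/140$. □

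**Remark 6.5.** The PEC and NVI policies cannot satisfy (5.1) if they use a density estimator $\rho_t$ that does not depend on $F$. For $W\equiv1$, the projected kernel estimator of [7] is of this kind. To see this, fix $\rho$ and take in the common model

$$g_0=1\{\rho_t>\rho\},\qquad g_1\equiv\tfrac12\int g_0\,(\rho_t+\rho).$$

For $t\ge2$, both policies with exact minimizers select action $1$ unless $\rho_t=\rho$ almost everywhere. Their discrepancy is therefore $\frac\alpha4\|\rho_t-\rho\|_1$. It is classical that this error does not tend to zero uniformly over a class such as $\mathcal C$, which has no common modulus of continuity; compare [4].

## 7. CONCLUDING REMARKS

The exponent in (5.1) has a simple explanation. Local positivity blurs the effective sample size by about $\sqrt t$. A doubt between two holes of mass $1/m$ lasts for about $m$ observations, and a bounded density has room for about $m$ such holes. Covering the blurred window thus requires $m^2\approx\sqrt t$. The drift inequality permits a cost $m^{1/p}$ on a hole, which gives the loss $m^{1/p-1}=t^{-\gamma}$.

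Three questions remain open.

1. For bounded costs, and for drift exponents $p>2$, Theorem 5.1 and Proposition 6.3 leave the gap between $1/8$ and $1/6$.
2. Theorem 6.2 b) rules out a dimension-free exponent on $D_0$, but we have not proved a matching upper bound.
3. The policy $\pi^*$ comes from a minimax argument, and we make no claim that it can be computed efficiently.

## APPENDIX

**Lemma A.** Let $\Psi$ be a closed, bounded, convex subset of a separable Hilbert space. Let $G_i:X\times\Psi\to\Re$, $i\ge1$, be Borel in $x$, and convex and continuous in $\psi$. Suppose that for each $x$, every finite convex combination of the $G_i(x,\cdot)$ is negative somewhere on $\Psi$. Then there is a Borel map $x\mapsto\psi_x\in\Psi$ with $G_i(x,\psi_x)\le0$ for all $i$ and $x$.

*Proof.* The sets

$$O_n(x)=\{\psi\in\Psi:G_i(x,\psi)<0\text{ for all }i\le n\}$$

are convex, relatively open and decreasing in $n$. They are also nonempty. Otherwise the convex set

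$$\{v\in\Re^n:\text{ there is }\psi\in\Psi\text{ with }v_i\ge G_i(x,\psi)\text{ for all }i\le n\}$$

would miss the open negative orthant. A separating hyperplane would then give a convex combination that is nonnegative on $\Psi$.

Fix a dense sequence $\{\psi^l\}$ in $\Psi$, and let $\kappa_n(x)=\inf\{\|\psi\|^2:\psi\in O_n(x)\}$. The infimum may be taken over this sequence, so $\kappa_n$ is Borel. As $n\to\infty$, it increases to a finite limit $\kappa(x)$.

Let $\psi_{n,x}$ be the first $\psi^l\in O_n(x)$ with $\|\psi^l\|^2<\kappa_n(x)+1/n$. It is a Borel function of $x$. For $n'\ge n$, the midpoint of $\psi_{n,x}$ and $\psi_{n',x}$ lies in $O_n(x)$. The parallelogram identity then gives

$$\|\psi_{n,x}-\psi_{n',x}\|^2\le4\,[\kappa(x)-\kappa_n(x)+1/n].$$

Thus $\psi_x=\lim_n\psi_{n,x}$ exists and is Borel in $x$. By continuity, $G_i(x,\psi_x)\le0$ for every $i$. □
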